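# What the two-level correlation function says about large level spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which tails of the nearest-level-spacing distribution are compatible with a given two-level correlation function, among stationary point processes of unit density on the line. We answer this for the exact two-level function of the Gaussian unitary ensemble ($\gamma=0$), and, for each $0<\gamma<1$ and $c>0$, for one function with zero compressibility and the critical asymptotics $-c|r|^{\gamma-2}$. The fraction of spacings longer than $s$ must be $O(s^{\gamma-3})$. Conversely, every tail below a small multiple of this power occurs at large $s$, up to a unit shift of $s$, in a process that need not be ergodic. There is also an ergodic process with exactly Montgomery's pair correlation and bounded spacings. For the power-law plasma on a circle, any finite number of correlation functions is compatible with a gap probability that decays more slowly than exponentially.

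---

Energy levels of a disordered system are commonly described by two statistics. One is the two-level correlation function $R$, which can be reached by perturbation theory. The other is the nearest-level-spacing distribution $P(s)$, which is the usual output of numerical work. In a metal of the unitary class the levels form the sine process. In units of the mean spacing it has
$$R_0(r)=-\Big(\frac{\sin\pi r}{\pi r}\Big)^2, \tag{1}$$
and its large spacings have a Gaussian tail [1]. In an insulator $R=0$ and the tail is exponential.

Aronov, Kravtsov and Lerner [2] proposed to deduce the tail at the mobility edge from $R$. They started from the asymptotics and the sum rule of Ref. [3],
$$R(r)\sim-c|r|^{\gamma-2},\qquad \int R(r)\,dr=-1,\qquad 0<\gamma<1. \tag{2}$$
They modelled the levels by a plasma with pair repulsion $|x|^{-\gamma}$ and obtained $-\ln P(s)\propto s^{2-\gamma}$. They concluded that the sum rule excludes the Poisson tail suggested in Ref. [4]. The number variance that corresponds to (2) has since been proved for the plasma [5]. For the Anderson model itself, it was later argued that the sum rule fails [6]. Neither development tests the step from $R$ to $P$. If $R$ is known exactly, and no model is assumed, which tails are possible?

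By a *spectrum* we mean a stationary simple point process on the line, of unit density, whose ordered pairs of distinct levels have density $1+R(y-x)$. Let $T(s)=\int_s^\infty P$ be the mean number, per unit length, of spacings longer than $s$. Both $R$ and $T$ are linear under mixtures of spectra. We prove three statements in this Letter.

**Theorem 1.** *There is an ergodic spectrum with $R=R_0$ in which all spacings are smaller than a constant.*

**Theorem 2.** *For each $0<\gamma<1$ and $c>0$ there is a bounded function $R_\gamma$, obeying (2) and equal to $R_0$ near the origin, for which (a) and (b) hold. They also hold for $R_0$, with $\gamma=0$.*

*(a) Every spectrum with this two-level function has $T(s)=O(s^{\gamma-3})$.*

*(b) There are $\epsilon,s_0>0$ such that, for every non-increasing right-continuous $t$ on $[s_0,\infty)$ with $0\le t(s)\le\epsilon s^{\gamma-3}$, some spectrum with this two-level function has*
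$$t(s)\le T(s)\le t(s-1),\qquad s\ge s_0+1. \tag{3}$$

Thus one and the same $R$ admits bounded spacings, the Poisson tail, every tail $\exp(-s^\alpha)$ with $\alpha>0$, and the power $s^{\gamma-3}$. The spectra in (b) are mixtures. The function $R_\gamma$ is constructed below and is not claimed to be that of the plasma. For the plasma we have a one-sided result, which holds at every order.

**Theorem 3.** *Let $N$ levels on a circle of length $N$ have the Gibbs weight $\exp[-\beta\sum_{i<j}f(|x_i-x_j|)]$, where $|x|$ is the distance on the circle, $0\le-f'(r)\le r^{-1-\gamma}$, $0<\gamma<1$ and $\beta>0$. For each $n$ there is a rotation-invariant law of $N$ levels with the same correlation functions of orders $1,\dots,n$, under which an arc of length $s$ is empty with probability at least*
$$\exp(-Cs^{1-\gamma}),\qquad 1\le s\le N/C. \tag{4}$$
*The constant $C$ depends only on $n,\beta,\gamma$.*

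Equation (1) is also the function in Montgomery's conjecture on the zeros of the zeta function [7]. By the ergodic theorem, almost every sample in Theorem 1 is a sequence of unit mean spacing, with bounded gaps, that satisfies the conjectured formula for every interval of distances. So the density and that formula do not by themselves imply arbitrarily large normalized gaps.

It has long been known that different processes can share their pair correlations [8,9]. The closest result to Theorem 1 concerns $R=0$: Aistleitner, Blomer and Radziwiłł [10] gave a sequence with Poisson pair correlation and bounded gaps (see also [11]). For the sine process, Lagarias and Rodgers, and Tao, constructed lattice processes that agree with it against band-limited test functions [12]. Here agreement is required at all frequencies, so the level repulsion, the sum rule and the $r^{-2}$ tail must all be kept exactly. In the opposite direction, a structure factor that vanishes near the origin forces bounded gaps [13].

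Part (a) of Theorem 2 is a standard variance argument, of the kind used in [13]. It holds for any bounded $R$ that obeys the sum rule and is $O(|r|^{\gamma-2})$. Put $u(x)=(1-2|x|/s)_+$. The sum $\sum u(x_i)$ has mean $s/2$, and by the sum rule its variance is
$$-\tfrac12\iint R(y-x)\,[u(x)-u(y)]^2\,dx\,dy\le C\int|R(r)|\min(r^2/s,\,s)\,dr\le Cs^\gamma .$$
Let $E(s)$ be the probability that an interval of length $s$ is empty. Chebyshev's inequality gives
$$sT(2s)\le\int_s^\infty T\le E(s)\le Cs^{\gamma-2}. \tag{5}$$

Theorems 1 and 2(b) rest on the fact that a whole neighbourhood of $R_0$ is realized with bounded spacings. Write $[u]=\sum_{j\ge0}\sup_{[j,j+1]}|u|$, all suprema being essential. If $h=\phi''$, where $\phi$ is even, has a Lipschitz derivative and tends to zero at infinity, put
$$\|h\|=\sup_{0<r<1}\frac{|h(r)|}{r^2}+[h]+[\phi]. \tag{6}$$
Taylor's formula gives $[\phi']\le C\|h\|$.

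**Proposition.** *There are $L\ge2$ and $\delta>0$ such that, whenever $\|h\|\le\delta$, some ergodic spectrum has $R=R_0+h$ and no spacing longer than $2L$.*

Theorem 1 is the case $h=0$. We postpone the proof of the Proposition and first derive Theorem 2(b) from it. The idea is that $R$ sees a large hole mainly through its Fourier spectrum, which can be imitated by density waves that open no hole.

We start from a rigid auxiliary spectrum $\Lambda$. Let $U_j$ be the stationary random walk on $[0,1]$ with reflecting ends and steps uniform in $[-\frac12,\frac12]$. Let $\Lambda$ consist of the points $j+U_j$, with a common uniform shift. Its spacings lie in $[\frac12,\frac32]$. The transition density is symmetric and bounded, and its third iterate is bounded below. So its iterates converge to 1 uniformly and exponentially. Since every cell holds one point,
$$|R_\Lambda(r)|\le Ce^{-c_0|r|},\qquad \int R_\Lambda=-1 .$$

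Let $0\le\rho\le2$ have period $p$, mean 1 and Fourier coefficients $\rho_j$. Take the points $x$ for which $\int_0^x\rho\in\Lambda$, and shift them uniformly over a period. This spectrum has no spacing below $\frac14$, and its two-level function is
$$\sum_{j\ne0}|\rho_j|^2e^{2\pi ijr/p}+Q_\rho(r),\qquad Q_\rho(r)=\frac1p\int_0^p\rho(x)\rho(x+r)\,R_\Lambda\Big(\int_x^{x+r}\rho\Big)dx. \tag{7}$$
A change of variable gives $\int Q_\rho=-1$. We use two kinds of profile.

A *wave* is $\rho=1+\frac12\cos2\pi\nu x$. It has $|\rho_{\pm1}|^2=\frac1{16}$ and spacings at most 3, and $|Q_\rho|\le Ce^{-c_0|r|/2}$ uniformly in $\nu$.

A *hole profile* has period $p\in[2s,3s]$. It vanishes on one interval of length $s\ge2$ per period and equals $p/(p-s)$ elsewhere. Then $|\rho_j|\le1/|j|$. One spacing per period lies in $(s,s+1]$, and the others are at most 1. Suppose that $x<x+r$ lie outside the holes and are separated by at least one hole. Then $r\ge s$, and $\int_x^{x+r}\rho$ is at least $(r-s)/2$. It is also at least the distance from $x$ to the next hole. Averaging over $x$ gives, for $r>0$,
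$$|Q_\rho(r)|\le Ce^{-c_0r}+Cs^{-1}e^{-c_0|r-s|/4},\qquad\text{so that}\qquad [Q_\rho]+\int r^2|Q_\rho|\le Cs. \tag{8}$$

Now fix the spectral density $\sigma=\sigma_0+\sigma_1$, where
$$\sigma_0(\nu)=|\nu|e^{-4\pi|\nu|}+\frac{\nu^2}{100(1+\nu^2)^2},\qquad \sigma_1(\nu)=A|\nu|^{1-\gamma}e^{-2\pi\ell|\nu|}. \tag{9}$$
For $\gamma=0$ take $A=0$. Otherwise $A>0$ is chosen below, and $\ell$ is so large that $\int\sigma_1\le\frac1{32}$. Also $\int\sigma_0\le\frac1{32}$. Both Fourier transforms have integral zero, and
$$\hat\sigma_0(r)=-\frac1{2\pi^2r^2}+O(r^{-4}),\qquad \hat\sigma_1(r)=\frac{2A\,\Gamma(2-\gamma)}{(2\pi)^{2-\gamma}}\,{\rm Re}\,(\ell-ir)^{\gamma-2}. \tag{10}$$
Obtain $g$ from $\hat\sigma_1$ by removing its part on $|r|<\frac14$ and spreading the removed integral uniformly over $\frac14\le|r|\le\frac34$. With an absolute constant $\lambda\in(0,1)$, fixed below, define
$$R_\gamma=R_0+\lambda g. \tag{11}$$
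Since ${\rm Re}\,(\ell-ir)^{\gamma-2}\sim-\cos(\pi\gamma/2)|r|^{\gamma-2}$, we can choose $A$ so that (2) holds with the given $c$.

Put $s_0=2L$. Let $\tau$ be the measure on $(s_0,\infty)$ with $\tau((s,\infty))=t(s)$. Give the hole profile $(s,p)$ the weight $\lambda^{-1}\tau(ds)\,p\,dp/s$. Since $3-\gamma>2$, for small $\epsilon$ we have $\lambda^{-1}\int s^2\,\tau(ds)\le1$, and the total weight is at most $\frac12$. The Fourier terms of (7), summed with these weights, have an even spectral density $\sigma_t$. For $\nu>0$ it obeys
$$\sigma_t(\nu)\le\frac3\lambda\int\tau(ds)\sum_{2s\nu\le j\le3s\nu}\frac1{j\nu^2}\le\frac{6}{\lambda\nu^2}\,\tau\big([\tfrac1{3\nu},\infty)\big)\le\frac{C\epsilon}\lambda\min(\nu^{1-\gamma},\nu^{-2}). \tag{12}$$
Hence $\sigma_t\le\sigma$ for small $\epsilon$.

Give the waves the weight $16(\sigma-\sigma_t)\,d\nu$, $\nu>0$, whose total is at most $\frac12$. Give the remaining probability to $\Lambda$. The resulting mixture $W$ has $R_W=\hat\sigma+Q$, where $\int Q=-1$. By (8), $[Q]+\int r^2|Q|$ is bounded by an absolute constant. Consider
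$$h_W=R_W-R_0-g=(\hat\sigma_0-R_0)+Q+(\hat\sigma_1-g).$$
This function is even and has integral zero. For $|r|<\frac14$ it equals $-1-R_0=O(r^2)$. Its last term is bounded by 1 and supported in $|r|\le\frac34$. By (10), its first term is $-\cos(2\pi r)/(2\pi^2r^2)+O(r^{-4})$, whose second primitive from infinity is $O(r^{-2})$. Therefore $\|h_W\|\le C_0$, an absolute constant.

Fix $\lambda$ by $\lambda C_0=(1-\lambda)\delta$. With probability $\lambda$ take $W$. Otherwise take the spectrum of the Proposition with $h=-\lambda h_W/(1-\lambda)$. The two-level function of this mixture is exactly (11). Spacings longer than $s_0$ come only from holes, and holes of length $s$ occur at the rate $\tau(ds)$. This proves (3).

We turn to the proof of the Proposition. It uses three known facts about the sine process $X$.

1. Its correlation functions are $\det[K(x_i,x_j)]$, where $K(x,y)=\sin\pi(x-y)/\pi(x-y)$ is a projection kernel, and it is mixing [14].

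2. Given levels at $k$ distinct points, the other levels are determinantal. Their kernel $K'$ is a projection that differs from $K$ by a projection of rank $k$ [15]. Their number in a bounded set $U$ is a sum of independent Bernoulli variables, with variance $\|1_UK'1_{U^c}\|_{\rm HS}^2$ [16].

3. Given the levels outside a bounded interval $I$, the number inside is fixed. Their joint density is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$, where $w>0$ and $w(x)/w(y)=\lim_{D\to\infty}\prod_{z\in X\setminus I,\,|z|\le D}(x-z)^2/(y-z)^2$ [17].

We first fill the large gaps by moving a few levels, which changes $R$ slightly. We then cancel the change exactly by correlating the positions of other levels.

Let $L$ be a large multiple of 6, and divide the line into blocks $[aL,(a+1)L)$. Put $\xi_a=1$ if block $a$ is empty. Put $\xi_a=-1$ if its middle third holds at least two levels, and call such a block a *donor*. Otherwise put $\xi_a=0$. We match empty blocks to donors like brackets, as in Meshalkin's coding [18]. For a donor $a$, let $m\ge1$ be the least integer, if there is one, with
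$$\xi_{a-1}+\dots+\xi_{a-m}=1. \tag{13}$$
Move the leftmost level of its middle third by $mL$ to the left. An empty block $b$ then receives exactly one level, from the first $a>b$ with $\xi_b+\dots+\xi_a=0$. Such an $a$ exists by the ergodic theorem, since $\langle\xi\rangle<0$ for large $L$. After the moves no block is empty, so all spacings are at most $2L$. Each moved level is at distance at least $L/3$ from all the others.

After a uniform shift over $[0,L)$, write the new two-level function as $R_0+h_L$. We claim that
$$\|h_L\|\to0,\qquad L\to\infty. \tag{14}$$
In the proof, the constants $C$ and $c_i$ do not depend on $L$.

For $m\ge1$ let $F_m(x)$ be the indicator that the level $x$ is moved by $mL$, and put $F_0=1$. It depends only on the levels in the interval $I_m(x)$ made of the block of $x$ and the $m$ blocks to its left. Let $q_m(x)$ be the density of levels with $F_m=1$. Let $q_{mm'}(x,y)$ be the density of pairs with $F_m(x)F_{m'}(y)=1$. Put
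$$k_{mm'}(r)=\frac1L\int_0^L\big[q_{mm'}(x,x+r)-q_m(x)q_{m'}(x+r)\big]dx=k_{m'm}(-r).$$
The moves replace $\delta_x$ by $\delta_x+\sum_{m\ge1}F_m(x)(\delta_{x-mL}-\delta_x)$. Each $q_m$ has period $L$. So the mean density remains 1, and the products $q_mq_{m'}$ drop out of the change in the pair density. Expanding that change gives
$$h_L=\sum_{m\ge1}J_m'+\sum_{m,m'\ge1}\phi_{mm'}'', \tag{15}$$
where
$$J_m(r)=\int_r^{r+mL}k_{0m}-\int_{-r}^{-r+mL}k_{0m},\qquad \phi_{mm'}(r)=-\int_0^{mL}\!du\int_0^{m'L}\!dv\;k_{mm'}(r+v-u).$$

We need two estimates of $k_{mm'}$, for $M=\max(m,m')\ge1$. The first says that moves are rare. If $F_m(x)=1$, then by (13) at least $j=\lceil m/2\rceil$ of the $m$ blocks are not donors. So the union $U$ of some $j$ middle thirds holds at most $j$ levels.

Fix such a $U$, and condition on levels at one or two points. By fact 2, the number of other levels in $U$ has mean at least $jL/3-2$. Its variance is at most $2\|1_UK1_{U^c}\|_{\rm HS}^2+4\le Cj\ln L$. By Bennett's inequality [19], a Bernoulli sum with variance at most $v$ falls $d$ below its mean with probability at most $(ev/d)^d$. Take $d=jL/4$ and sum over at most $2^m$ sets $U$. With $\zeta_M=\exp(-c_1ML\ln L)$, this gives for large $L$
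$$q_M\le\zeta_M,\qquad q_{mm'}(x,y)\le\zeta_M\,[1+R_0(y-x)],\qquad |k_{mm'}|\le\zeta_M. \tag{16}$$

The second estimate says that $k_{mm'}$ decays, and that its leading term is the same on both sides. If $|r|\ge10ML$, $r'\equiv r \pmod L$ and $|r+r'|\le2ML$, then
$$|k_{mm'}(r)|\le e^{CML}r^{-2},\qquad |k_{mm'}(r)-k_{mm'}(r')|\le e^{CML}|r|^{-3}. \tag{17}$$
To see this, use Möbius inversion to write $F_m(x)=\sum_Z\tilde F_m(Z)$. Here $Z$ runs over the sets of other levels in $I=I_m(x)$, and $|\tilde F_m(Z)|\le2^{|Z|}$. Do the same for $y=x+r$ and $I'=I_{m'}(y)$, which is disjoint from $I$. By fact 1,
$$q_{mm'}(x,y)-q_m(x)q_{m'}(y)=\sum_{n,n'\ge0}\frac1{n!\,n'!}\int_{I^n\times I'^{n'}}\tilde F_m(Z)\tilde F_{m'}(Z')\,[\Phi(B)-\Phi(0)]\,dZ\,dZ'. \tag{18}$$
Here $\Phi(B)$ is the determinant of the sine kernel on the points $x,Z,y,Z'$, regarded as a function of the off-diagonal block $B$ between $(x,Z)$ and $(y,Z')$.

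The blocks for which the symmetric matrix is positive semidefinite form a convex set, invariant under $B\to-B$. On this set the matrix is a Gram matrix of unit vectors, so all its minors are at most 1 in modulus. This bounds the second derivatives of the determinant. Also $\Phi$ is even, so its gradient vanishes at 0. Writing $|B|$ for the largest modulus of an entry, we get on this set
$$|\Phi(B)-\Phi(B')|\le(n+n'+2)^4\,|B-B'|\,\max(|B|,|B'|). \tag{19}$$

The entries of $B$ have the form $\sin\pi(r+z)/\pi(r+z)$ with $|z|\le3ML$, so $|B|\le C/|r|$. Translate $y$ and $Z'$ by $r'-r$, which is a multiple of $L$ and hence even. This leaves $\tilde F_{m'}$, the diagonal blocks and the sines unchanged. The new block $B_*$ satisfies $|B+B_*|\le CML/r^2$. Apply (19) with $B'=0$ and with $B'=-B_*$. Since $|I|,|I'|\le2ML$, summing the series (18) gives (17).

In $J_m(r)$, pair each point of the first interval with the point of the second that is congruent to it modulo $mL$. Then (17) gives $|J_m(r)|\le e^{CmL}r^{-3}$ for $r\ge10mL$. We combine these bounds with (16), using $\min(a,b)\le a^{1/6}b^{5/6}$. The factor $\ln L$ in $\zeta_M$ outweighs $e^{CML}$, so for large $L$ and all $r$,
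$$|k_{mm'}(r)|\le\zeta_M^{1/7}(1+|r|)^{-5/3},\qquad |J_m(r)|\le\zeta_m^{1/7}(1+|r|)^{-5/2}.$$
Each $J_m$ is odd. So $\phi=-\sum_m\int_r^\infty J_m+\sum_{m,m'}\phi_{mm'}$ is even and satisfies $\phi''=h_L$, and the last bounds give $[\phi]+[h_L]\to0$. At distances below 1 the moves only destroy pairs. Hence (16) gives $|h_L|\le2(1+R_0)\sum_m\zeta_m$ there. This proves (14).

To correct $R$ exactly we need levels that are exactly independent. They are supplied by the Edwards–Sokal coupling [20], in the following form. Let $(\omega_j)$ be a Gibbs field with a priori laws $\pi_j$ and weight $\exp[\sum_j V_j(\omega_j)+\sum_{j<l}V_{jl}(\omega_j,\omega_l)]$. Suppose that the terms are bounded, with summable oscillations at each site. Given the field, mark each term $V$ independently with probability $1-e^{-(V-\inf V)}$. Call a site *free* if no term that involves it is marked.

*Given the marks and the variables at the other sites, the variables at the free sites are independent, with laws $\pi_j$.* Indeed, fix a finite set $S$ of sites and the field outside it. The probability that no term involving $S$ is marked cancels the Gibbs factor of $\omega_S$, up to a constant. The remaining marks do not involve $\omega_S$.

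We apply this to the original process $X$. Call a cell $[j,j+1)$ *clean* if it holds exactly two levels, both in $j+[0.1,0.9]$. Let $\omega_j=(u,u')$ be their positions relative to $j$, in random order. Condition on the set of clean cells and on all levels in the other cells. By fact 3, $(\omega_j)$ is then a Gibbs field with a priori density $\pi(u,u')\propto(u-u')^2$ and terms
$$V_{j,j+d}=2\sum_{u\in\omega_j}\sum_{v\in\omega_{j+d}}\ln\frac{(d+v-u)\,d}{(d+\frac12-u)(d+v-\frac12)},\qquad V_j=2\sum_{u\in\omega_j}{\rm p.v.}\sum_z\ln\Big|\frac{z-j-u}{z-j-\frac12}\Big|. \tag{20}$$
Here $z$ runs over the levels outside cell $j$, those of clean cells being replaced by the centres of their cells. We have $|V_{j,j+d}|\le Cd^{-2}$. The oscillation of $V_j$ is almost surely finite, and its law does not depend on $j$.

The probability that cells $0$ and $d$ are both clean is positive for each $d\ge0$, by fact 3. It has a positive limit, by mixing. So it is at least some $c_2>0$. Choose $C_1$ so that ${\rm osc}\,V_0>C_1$ has probability at most $c_2/4$. Then both cells are clean and free with probability at least $\frac12c_2e^{-2C_1-C}=:2c_3$, for every $d$.

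Call a cell *usable* if it is clean and free and no level is moved out of it. No level is moved into such a cell, because its block is not empty. The cell from which each move starts, and the length of the move, depend only on the numbers of levels in the cells. Condition further on the marks and on the $\omega_j$ of the unusable cells. Then the $\omega_j$ of the usable cells are independent with density $\pi$, and the rest of the filled spectrum is fixed. By (16), for large $L$,
$$\alpha_d:=\frac1L\sum_{j=0}^{L-1}{\rm Prob}(j\text{ and }j+d\text{ are usable})\ge c_3,\qquad d\ge0. \tag{21}$$

We now show how to add any sufficiently small $h=\phi''\ne0$ to the two-level function. Let $\eta$ be smooth, even, supported in $(-0.6,0.6)$ and such that $\sum_{d\in\mathbb Z}\eta(r-d)=1$. Put $\phi_d(r)=\eta(r)\phi(r+d)$, so that
$$h(r)=\phi_0''(r)+\sum_{d\ge1}\big[\phi_d''(r-d)+\phi_d''(-r-d)\big]. \tag{22}$$
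Let $\theta$ be smooth, of integral 1 and supported in $(0.45,0.55)$. In the variables $r=v-u$ and $z=(u+v)/2$, define
$$G_d(u,v)=\big(\partial_r^2-\tfrac14\partial_z^2\big)\Big[\phi_d(r)\theta(z)+\tfrac18\delta_{d0}\,\phi(0)\,r^2\eta(r)\,\theta''(z)\Big]. \tag{23}$$
This kernel is supported in $[0.15,0.85]^2$. The operator equals $-\partial_u\partial_v$, so
$$\int G_d\,du=\int G_d\,dv=0,\qquad \int G_d\,dz=\phi_d''(r). \tag{24}$$
The kernel $G_0$ is symmetric, and the extra term in (23) makes $|G_0|\le C\|h\|r^2$. Put $\mu_0=\sup|G_0|/r^2$ and $\mu_d=\sup|G_d|$ for $d\ge1$. By (6), $\mu=\sum\mu_d\le C\|h\|$.

Next we pair the cells at random, independently of everything else. Each cell $j$ is silent with probability $\frac12$, and calls the cell $j+d$ with probability $\mu_d/2\mu$. For $d\ge1$, couple $j$ with $j+d$ if $j$ calls $j+d$, that cell is silent, and no other cell calls it. A cell that calls itself is coupled with itself. The couples are disjoint. The couple $(j,j+d)$ occurs with a probability $b_d\ge\mu_d/8\mu$.

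Let $\chi$ be the uniform density on $[0.1,0.12]$. In each couple of usable cells, independently, redraw the levels from the density
$$\begin{aligned}&\pi(u,u')\,\pi(v,v')+\frac{G_d(u,v)}{\alpha_db_d}\,\chi(u')\chi(v'), && d\ge1,\\ &\pi(u,u')+\frac{G_0(u,u')}{2\alpha_0b_0}, && d=0.\end{aligned} \tag{25}$$
These have integral 1 by (24). By (21), $\mu_d/\alpha_db_d\le C\|h\|$. For $d\ge1$, the product $\pi\pi$ is bounded below on the support of the added term. For $d=0$, the added term is at most $C\|h\|\pi$ in modulus. So both densities are nonnegative when $\|h\|\le2\delta$, for some $\delta>0$ that does not depend on $L$.

By (24), the conditional one-level density in every cell is unchanged. Hence so is the density of pairs whose two levels do not belong to the same couple. Within the couples, (24) shows that the pair density, averaged over the shift, changes by exactly (22). No level leaves its cell, so no block becomes empty.

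Now fix $L$ so large that (21) holds and $\|h_L\|\le\delta$. Given $\|h\|\le\delta$, add $h-h_L$ in this way. The result has $R=R_0+h$ and spacings at most $2L$. Before the uniform shift, it is a function of a mixing process and of independent identically distributed variables attached to the cells, and this function commutes with translation by $L$. So the shifted spectrum is ergodic. This proves the Proposition, and with it Theorems 1 and 2.

The same coupling gives Theorem 3. Constants now depend on $n,\beta,\gamma$. It is enough to construct, for each large integer $s\le N/10$, a law with the right correlation functions under which an arc of length $s/2$ is empty with probability at least $\exp(-Cs^{1-\gamma})$. These laws are then mixed with weights proportional to $s^{-2}$.

Choose $\max(1,\lfloor N/s^4\rfloor)$ equally spaced arcs of length $4s$. Condition on the levels outside them and on the number $m$ of levels in each. For the a priori law $\pi$ of an arc take the Gibbs law of its labelled levels in the field of the outside levels. Mark only the interactions between different arcs.

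Identify an arc with $[0,4s]$. Call it *good* if it is free, $m\le40s$, and the outside field oscillates by at most $C_2s^{1-\gamma}$ on $[s,3s]$. The mean density is 1, so $\langle m\rangle=4s$ and the mean oscillation is $O(s^{1-\gamma})$. The interaction of two arcs at distance $D$ oscillates by at most $Cmm'sD^{-1-\gamma}$. So the probability that an arc has $m\le40s$ and is not free is $O(1/s)$. By Markov's inequality, for large $C_2$ and $s$ an arc is good with probability at least $\frac12$.

In a good arc, normalize $f(4s)=0$, so that $0\le f(r)\le Cr^{-\gamma}$ there. Draw $y=(y_1,\dots,y_m)$ from $\pi$. For large $C_3$, Markov's inequality shows that the points $z\in[2s,3s]$ with $\sum_if(|z-y_i|)\le C_3s^{1-\gamma}$ form a set of measure at least $s/2$. Draw $z_1,\dots,z_m$ in turn, uniformly from the part of this set at distance at least $\frac1{400}$ from the earlier $z$'s. Each conditional density is at most $4/s$.

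For $S\subset\{1,\dots,m\}$, replace $y_i$ by $z_i$ whenever $i\in S$ and $y_i\in[s,2s]$. Let $\pi^S$ be the resulting law, and write $\pi^*$ when $S$ is the full set. If $|S|\le n$, the replacements raise the energy by at most $Cs^{1-\gamma}$. Integrating over the old positions then gives $\pi^S\le\exp(Cs^{1-\gamma})\,\pi$.

The mean of an observable of at most $n$ levels under $\pi^S$ is a polynomial of degree at most $n$ in the indicators of $i\in S$. We use truncated inclusion–exclusion, familiar from $n$-wise independence [21]. It shows that $\pi^*$ has the same mass, and the same correlation functions up to order $n$, as the signed measure
$$\tilde\pi=\sum_{|S|\le n}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\pi^{S'}. \tag{26}$$
There are $O(s^n)$ terms, so $|\tilde\pi|\le\pi/\kappa$ with $\kappa=\exp(-Cs^{1-\gamma})$. Hence $\pi+\kappa(\pi^*-\tilde\pi)$ is a probability law with the correlation functions of $\pi$ up to order $n$. It leaves $[s,2s]$ empty with probability at least $\kappa$.

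Substitute this law for $\pi$ in every good arc. These arcs are conditionally independent, so no correlation function of order at most $n$ changes. After a uniform rotation, a given arc of length $s/2$ is empty with probability at least $\kappa/8s^3$. This proves Theorem 3.

The exponent $2-\gamma$ of Ref. [2] therefore does follow from the two-level function, but as the sharp power in the bound $E(s)\le Cs^{-(2-\gamma)}$. To raise it into an exponential one needs further information, such as the pairwise form of the Gibbs weight. Our results concern what the correlations imply, and do not determine the spacings of the Anderson model or of the zeta zeros. We have not estimated the least possible bound in Theorem 1. We also leave open whether bounded spacings are compatible with the exact three-level function of the sine process, or with the exact two-level function of the plasma.

---

[1] B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010), and references therein.

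[2] A. G. Aronov, V. E. Kravtsov and I. V. Lerner, *The level spacing distribution near the Anderson transition*, JETP Lett. **59**, 39 (1994).

[3] V. E. Kravtsov, I. V. Lerner, B. L. Altshuler and A. G. Aronov, Phys. Rev. Lett. **72**, 888 (1994).

[4] B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides and H. B. Shore, Phys. Rev. B **47**, 11487 (1993).

[5] J. Boursier, *Optimal local laws and central limit theorem for the circular Riesz gas*, arXiv:2112.05881.

[6] J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996); see also A. G. Aronov and A. D. Mirlin, Phys. Rev. B **51**, 6131 (1995).

[7] H. L. Montgomery, Proc. Sympos. Pure Math. **24**, 181 (1973).

[8] A. J. Baddeley and B. W. Silverman, Biometrics **40**, 1089 (1984).

[9] T. Kuna, J. L. Lebowitz and E. R. Speer, J. Stat. Phys. **129**, 417 (2007).

[10] C. Aistleitner, V. Blomer and M. Radziwiłł, *Triple correlation and long gaps in the spectrum of flat tori*, J. Eur. Math. Soc. **26** (2024).

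[11] D. Altman and Z. Chase, *On the smallest gap in a sequence with Poisson pair correlations*, arXiv:2210.17466.

[12] J. C. Lagarias and B. Rodgers, *Band-limited mimicry of point processes by point processes supported on a lattice*, arXiv:1907.03391; T. Tao, *The alternative hypothesis for unitary matrices*, blog post (2019).

[13] S. Ghosh and J. L. Lebowitz, *Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture*, arXiv:1707.04328.

[14] A. Soshnikov, Russian Math. Surveys **55**, 923 (2000).

[15] T. Shirai and Y. Takahashi, J. Funct. Anal. **205**, 414 (2003).

[16] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surveys **3**, 206 (2006).

[17] A. I. Bufetov, *Conditional measures of determinantal point processes*, Funct. Anal. Appl. **54**, 7 (2020). That the number is fixed is due to S. Ghosh, Probab. Theory Related Fields **163**, 643 (2015).

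[18] L. D. Meshalkin, Dokl. Akad. Nauk SSSR **128**, 41 (1959).

[19] G. Bennett, J. Amer. Statist. Assoc. **57**, 33 (1962).

[20] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

[21] I. Benjamini, O. Gurel-Gurevich and R. Peled, *On k-wise independent distributions and Boolean functions*, arXiv:1201.3261.
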